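\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath}
\title{A Raikov Theorem for Wishart Matrices\\ and Its Failure in the Free Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent {\bf Proof }}{\ \ \ $\square$\medskip}
\begin{document}
\maketitle

\begin{abstract}
We show that if the sum of two independent, conjugation invariant random matrices has a singular real or complex Wishart law, then both are Wishart matrices up to translation, and that this is false for every nonsingular Wishart law. For complex singular Wishart matrices and for the GUE, of size $N$, we find the precision at which the failure of the free Raikov and Cram\'er theorems appears. For every $K$, some free counterexample comes from an invariant decomposition of the matrix that is exact up to $e^{-KN}$ in total variation, and no counterexample does so for all $K$.
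\end{abstract}

Classical and free convolution meet in random matrix theory. If two independent random matrices are invariant under conjugation, the law of their sum is the classical convolution of their laws, while its spectral distribution is asymptotically the free convolution $\boxplus$ of their spectral distributions (see \cite{V91}). Gaussian matrices then give the semi-circle law, and Wishart matrices give the free Poisson law (see \cite{MP67}). Every decomposition of one of these matrices into independent invariant summands with limiting spectra thus gives a free decomposition of its limit law.

On the free side, there are many decompositions. Bercovici and Voiculescu \cite{BV95} proved that the semi-circle law has factors that are not semi-circular, in contrast with Cram\'er's theorem. Benaych-Georges \cite{BG04} proved the corresponding failure of Raikov's theorem. Later, Chistyakov and G\"otze \cite{CG11} showed that every law other than a point mass has a freely indecomposable factor (see also \cite{W12}). These works do not say whether the factors come from matrices. On the matrix side, Cram\'er's theorem describes the exact decompositions of a Gaussian matrix. L\'evy \cite{L48} discovered that Wishart matrices with one degree of freedom, in dimension at least two, are indecomposable (see also \cite{S74}). We know of no description of the invariant factors for more degrees of freedom.

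We give this description for all singular Wishart laws: they satisfy the exact analogue of Raikov's theorem, and they are the only Wishart laws that do. We then determine how this theorem, and that of Cram\'er, are lost in the limit. For a free Poisson law with mean $\lambda>1$, there are counterexamples that come from exact decompositions of complex Wishart matrices. For complex singular Wishart matrices, and for the GUE, counterexamples appear as soon as an exponentially small error is allowed, and not before.

Let us fix the notation. The space of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices of size $N$ is denoted by $\HH_N$. A random element of $\HH_N$ is \emph{invariant} if its law is preserved by orthogonal (resp.\ unitary) conjugations, and $U$ always denotes a Haar distributed element of this group. Nonnegative means positive semi-definite. A \emph{decomposition} of a random matrix $S$ is the pair of laws of two independent invariant matrices $A,B$ such that $A+B$ has the law of $S$. Its \emph{translates} are given by $(A+cI,B-cI)$, $c\in\mathbb{R}$.

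Let $g_1,g_2,\dots$ be independent standard Gaussian vectors of $\mathbb{R}^N$ (resp.\ $\mathbb{C}^N$), so that $\E g_jg_j^*=I$. For an integer $p\geq0$, the Wishart matrix with $p$ degrees of freedom is
\[W_{N,p}=g_1g_1^*+\dots+g_pg_p^*.\]
It is singular when $p\leq N-1$. For every real $p>N-1$, the nonsingular Wishart matrix $W_{N,p}$ is given by the following density on positive definite matrices:
\begin{equation}\label{density}
w(X)=\mathrm{const}\cdot(\det X)^a\,e^{-\beta\tr X/2},\qquad a=\tfrac{\beta}{2}(p-N+1)-1>-1.
\end{equation}
The first theorem needs neither Gaussian entries nor moments.

\begin{theorem}\label{exact}
Let $0\leq p<N$ be integers, and let $S$ be a real or complex invariant nonnegative random matrix of size $N$, with rank almost surely at most $p$.
\\
(i) Up to translation, $S$ has at most $2^p$ decompositions.
\\
(ii) Suppose that $S=S_1+\dots+S_p$, where the $S_j$ are independent, invariant, nonnegative and of rank at most one. Then, up to translation, the decompositions of $S$ are given by the pairs
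\[\Big(\sum_{j\in J}S_j,\ \sum_{j\notin J}S_j\Big),\qquad J\subset\{1,\dots,p\}.\]
\end{theorem}

We first deduce the Raikov theorem for Wishart matrices.

\begin{corollary}\label{raikov}
A real or complex Wishart matrix is singular if and only if each of its decompositions is a translate of a pair of Wishart laws.
\end{corollary}

\begin{proof}
In the singular case, apply (ii) to $S_j=g_jg_j^*$.

Suppose now that $p>N-1$. Let $m$ be the law of $tuu^*$, where $t$ and $u$ are independent and uniform on $[0,1]$ and on the unit sphere. The matrix $X-tuu^*$ is positive definite exactly when $X$ is positive definite and $t\,u^*X^{-1}u<1$. In that case,
\[w(X-tuu^*)=w(X)\,e^{\beta t/2}\,(1-t\,u^*X^{-1}u)^a.\]
For all $y>0$, we have $\int_0^{\min(1,1/y)}(1-ty)^a\,\D t\leq\max(1,\frac1{1+a})$. Hence $m*w\leq Cw$ for a constant $C\geq1$. With $\eta=1/(2C)$, the function
\[v=\sum_{k\geq0}(-\eta)^k\,m^{*k}*w\]
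is therefore nonnegative. It is invariant and integrable, and $(\delta_0+\eta m)*v=w$. So $(1+\eta)v(X)\D X$ and $(\delta_0+\eta m)/(1+\eta)$ form a decomposition. The second law has compact support and is not a point mass, so it is not a translate of a Wishart law.
\end{proof}

We now let $N$ tend to infinity, and in all asymptotic statements the matrices are complex. For a compactly supported probability measure $\mu$, put $G_\mu(z)=\int(z-x)^{-1}\D\mu(x)$. The $R$-transform
\[R_\mu(z)=\sum_{n\geq1}k_n(\mu)z^{n-1}\]
is defined near zero by $G_\mu(1/z+R_\mu(z))=z$. It determines $\mu$, and it is additive under $\boxplus$ (see \cite{VDN92}). It equals $\lambda/(1-z)$ for the free Poisson law with mean $\lambda\geq0$. It is affine exactly for the semi-circle laws, among which we count the point masses.

Let $(M_N)$ be either the normalized Wishart matrices $W_{N,p_N}/N$, where the $p_N$ are integers and $p_N/N\to\lambda>0$, or the GUE, with density proportional to $e^{-N\tr X^2/2}$. The spectral distribution of $M_N$ converges in probability to the law $\rho$ with $R_\rho(z)=\lambda/(1-z)$, resp.\ $R_\rho(z)=z$, and $\|M_N\|$ converges in probability to $(1+\sqrt\lambda)^2$, resp.\ $2$. Write $\dtv(X,Y)=\sup_E|\PP(X\in E)-\PP(Y\in E)|$.

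A pair $(\mu,\nu)$ of compactly supported probability measures is \emph{realized with error $\varepsilon_N$} if there are independent invariant matrices $A_N,B_N$, whose spectral distributions converge in probability to $\mu$ and $\nu$, such that
\[\dtv(A_N+B_N,M_N)\leq\varepsilon_N\qquad\text{for $N$ large enough.}\]
If $\varepsilon_N\to0$, this implies $\mu\boxplus\nu=\rho$ (Lemma \ref{limits} below). Finally, for a finite positive measure $\tau$ with bounded support in $\mathbb{C}$, put
\[R^\tau(z)=\int\frac{x}{1-xz}\,\D\tau(x).\]

\begin{theorem}\label{wishart}
Let $M_N=W_{N,p_N}/N$ be complex, with $p_N/N\to\lambda>0$.
\\
(i) Suppose that $p_N<N$ for all $N$, and let $K\geq7$. If $(\mu,\nu)$ is realized with error $e^{-KN}$, then $R_\mu=c+R^\tau$, where $c\in\mathbb{R}$ and $\tau$ is a positive measure of mass at most $\lambda$ on the disk $\{x\in\mathbb{C}\,;\,|x-1|\leq e^{6-K}\}$. The same holds for $\nu$.
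\\
(ii) Suppose that $\lambda\leq1$. Let $K>0$, $0<\lambda'<\lambda$, and $\delta=\frac14e^{-(K+3)/(\lambda-\lambda')}$. For every positive measure $\tau$ of mass $\lambda'$ on $[1-\delta,1]$, there are compactly supported probability measures $\mu,\nu$ with
\[R_\mu(z)=\frac{\lambda}{1-z}-R^\tau(z),\qquad R_\nu(z)=R^\tau(z),\]
and $(\mu,\nu)$ is realized with error $e^{-KN}$.
\\
(iii) Suppose that $\lambda>1$, and let $0<\lambda'<\lambda-1$. Then the conclusion of (ii) holds with error $0$, for every positive measure $\tau$ of mass $\lambda'$ on $(0,1]$.
\end{theorem}

For the GUE, we obtain the exact order in $K$ of the largest possible value of each $|k_n|$, $n\geq3$.

\begin{theorem}\label{gue}
Let $M_N$ be the GUE, and let $K\geq200$.
\\
(i) If $(\mu,\nu)$ is realized with error $e^{-KN}$, then
\[|k_n(\mu)|\leq6n\,5^{n-2}K^{1-n/2}\qquad(n\geq2),\]
and the same holds for $\nu$.
\\
(ii) There are compactly supported probability measures $\mu,\nu$ with
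\[R_\mu(z)=z-\frac{K}{7\sqrt K-z},\qquad R_\nu(z)=\frac{K}{7\sqrt K-z},\]
and $(\mu,\nu)$ is realized with error $e^{-KN}$. For this pair, $|k_n(\mu)|=|k_n(\nu)|=7^{-n}K^{1-n/2}$ for all $n\geq3$.
\end{theorem}

\begin{corollary}\label{threshold}
Let $M_N$ be as in Theorem \ref{wishart} with $p_N<N$ (resp.\ the GUE). A pair that is realized with error $e^{-KN}$ for every $K$ consists of translates of free Poisson laws (resp.\ of semi-circle laws). For each fixed $K$, there is a pair realized with error $e^{-KN}$ in which neither law is of this kind.
\end{corollary}

\begin{proof}
Let $K\to\infty$ in part (i) of each theorem. In the Wishart case, the measures $\tau$ converge along a subsequence to a multiple of $\delta_1$, and the constants $c=R_\mu(0)-R^\tau(0)$ converge too. In the GUE case, $k_n=0$ for all $n\geq3$.

For the second assertion, we may suppose $K\geq200$ and use part (ii). In the Wishart case, take $\tau$ with exactly two points in its support, both in $[1-\delta,1)$. Then $R_\mu$ and $R_\nu$ each have at least two poles, so neither law is even an affine image of a free Poisson law.
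\end{proof}

The proof of Theorem \ref{exact} rests on two lemmas. The first shows that the summands of a singular nonnegative matrix must share its rank. The additivity of ranks in general position has been used before in the study of Wishart laws (see \cite{LM11}). For $X\in\HH_N$, let $c(X)$ be its smallest eigenvalue, and let $r(X)=\rk(X-c(X)I)$.

\begin{lemma}\label{rank}
Let $A,B$ be independent and invariant. Almost surely on the event that $A+B$ is nonnegative and singular,
\[c(A)+c(B)=0\qquad\text{and}\qquad r(A)+r(B)=\rk(A+B).\]
\end{lemma}

\begin{proof}
By conditioning, it suffices to consider $a+UbU^*$, where $a,b$ are fixed diagonal matrices for which the event has positive probability. In the real case we may take $U$ in $SO(N)$, because $b$ commutes with a reflection. Then $\det(a+UbU^*)$ is a real analytic function on a connected group, and it vanishes on a set of positive measure. So it vanishes identically. In particular, for every permutation $\pi$, there is an $i$ with $a_i+b_{\pi(i)}=0$.

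By the Frobenius--K\"onig theorem, the matrix $(a_i+b_j)_{i,j}$ has a zero submatrix whose numbers of rows and columns add up to $N+1$. Hence there is a real $c$ such that $a'=a-cI$ and $b'=b+cI$ satisfy $\rk a'+\rk b'\leq N-1$. The ranges of $a'$ and $Ub'U^*$ are almost surely in direct sum. By Sylvester's law of inertia, both the rank and the number of negative eigenvalues are then additive. It follows that $a'$ and $b'$ are nonnegative. As they are singular, $c=c(a)=-c(b)$.
\end{proof}

The second lemma turns the addition of matrices of small rank into the multiplication of polynomials. For $0\leq r\leq N$, let $\mathcal{M}_r$ be the class of invariant nonnegative random matrices $A$ of rank at most $r$ such that $\E e^{\tr A}<\infty$.

\begin{lemma}\label{poly}
To the law of each $A\in\mathcal{M}_r$ one can associate a function $\Phi^r_A:\mathbb{R}[x]\to\mathbb{R}$ with the following properties:
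\\
(i) $\Phi^r_A(1)=1$, and on each finite dimensional subspace of $\mathbb{R}[x]$, $\Phi^r_A$ is a homogeneous polynomial of degree $r$,
\\
(ii) $\Phi^r_A$ determines the law of $A$,
\\
(iii) if $A\in\mathcal{M}_r$ and $B\in\mathcal{M}_s$ are independent and $r+s\leq N$, then $\Phi^{r+s}_{A+B}=\Phi^r_A\,\Phi^s_B$.
\end{lemma}

\begin{proof}
Let $\Lambda_r$ be the space of real symmetric polynomials in $r$ variables. For $f\in\Lambda_r$ and $X$ nonnegative of rank at most $r$, let $f(X)$ be the value of $f$ at the $r$ largest eigenvalues of $X$. This is a polynomial in the $\tr X^k$, hence in the entries of $X$. The formula
\[(T_rf)(x_1,\dots,x_r)=\E f\Big(\sum_{j=1}^rx_jg_jg_j^*\Big)\qquad(x_j\geq0)\]
thus defines a linear map $T_r:\Lambda_r\to\Lambda_r$ that does not increase the degree.

Let us show that $T_r$ is injective, and therefore bijective. Suppose that $T_rf=0$. Let $G$ be the matrix with columns $g_1,\dots,g_r$, and let $C$ be any positive definite matrix of size $r$. Diagonalizing $C$ and using the right invariance of $G$, we get $\E f(GCG^*)=0$. The matrix $Y=GC^{1/2}$ is Gaussian and $f(YY^*)=f(Y^*Y)$, so
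\[\int f(Y^*Y)\,e^{-\beta\tr(C^{-1}Y^*Y)/2}\,\D Y=0.\]
By uniqueness of the Laplace transform, $f(Y^*Y)=0$ for almost all, hence all, $N\times r$ matrices $Y$. Since $r\leq N$, this gives $f=0$.

We can now define a linear form $m_A$ on $\Lambda_r$ by $m_A(T_rf)=\E f(A)$. For every real polynomial $P$ on $\HH_N$,
\begin{equation}\label{mixture}
\E P(A)=m_A\Big(x\mapsto\E P\Big(\sum_{j=1}^rx_jg_jg_j^*\Big)\Big).
\end{equation}
Indeed, neither side changes when $P$ is averaged over conjugations, and for invariant $P$ this is the definition of $m_A$. Put
\[\Phi^r_A(h)=m_A\big(h(x_1)\cdots h(x_r)\big).\]
Property (i) is clear. By polarization, the products $h(x_1)\cdots h(x_r)$ span $\Lambda_r$. So $\Phi^r_A$ determines $m_A$, and by (\ref{mixture}) all the moments of $A$. As $A$ has an exponential moment, (ii) follows.

For (iii), take $f\in\Lambda_{r+s}$ and expand $f(X+Y)$ as a finite sum $\sum_iP_i(X)P'_i(Y)$ of products of polynomials. Applying (\ref{mixture}) to each factor, we get
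\[m_{A+B}(T_{r+s}f)=\sum_i\E P_i(A)\,\E P'_i(B)=(m_A\otimes m_B)(T_{r+s}f).\]
Since $T_{r+s}$ is onto, $m_{A+B}$ is the restriction of $m_A\otimes m_B$ to $\Lambda_{r+s}\subset\Lambda_r\otimes\Lambda_s$. It remains to evaluate this at $h(x_1)\cdots h(x_{r+s})$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{exact}.}
Let $A,B$ give a decomposition of $S$. By Lemma \ref{rank}, the independent variables $c(A)$ and $-c(B)$ are equal, hence constant. After a translation, $A$ and $B$ are nonnegative and $\rk A+\rk B\leq p$ almost surely. By independence, there is an integer $r$ such that $\rk A\leq r$ and $\rk B\leq p-r$ almost surely.

Multiply all the laws by $e^{-\tr X}$ and normalize them. On laws of nonnegative matrices, this operation is injective, commutes with convolution, and preserves invariance and bounds on the rank. So we may assume the integrability required in Lemma \ref{poly}, and we obtain
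\[\Phi^p_S=\Phi^r_A\,\Phi^{p-r}_B.\]
In particular, $\Phi^r_A$ determines both laws. Let $V_d\subset\mathbb{R}[x]$ be the space of polynomials of degree at most $d$. On $V_d$, the polynomial $\Phi^p_S$ is a product of at most $p$ irreducible polynomials. By unique factorization, it has at most $2^p$ divisors taking the value $1$ at $h=1$. Any finite family of distinct functions on $\mathbb{R}[x]$ has distinct restrictions to some $V_d$, so (i) is proved.

In case (ii), $\Phi^p_S$ is the product of the linear forms $\Phi^1_{S_j}$. For each $d$, there is therefore a set $J$ of cardinality $r$ such that, on $V_d$,
\[\Phi^r_A=\prod_{j\in J}\Phi^1_{S_j},\qquad\Phi^{p-r}_B=\prod_{j\notin J}\Phi^1_{S_j}.\]
Some $J$ occurs for infinitely many $d$, and for this $J$ the identities hold on $\mathbb{R}[x]$. Parts (ii) and (iii) of Lemma \ref{poly} conclude the proof.
\end{proof}

From now on the matrices are complex. Theorems \ref{wishart} and \ref{gue} both use the next lemma, in which $\spr X$ is the difference between the largest and the smallest eigenvalue of $X$.

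\begin{lemma}\label{limits}
Let $A_N,B_N$ be independent and invariant. Then, for $t>0$,
\begin{equation}\label{spread}
\PP(\spr A_N>t)\leq2\,\PP(\spr(A_N+B_N)>t).
\end{equation}
Suppose also that $\dtv(A_N+B_N,M_N)\to0$, and that the spectral distribution of $B_N$ converges in probability to a law $\nu$. Then $\|A_N\|$ and $\|B_N\|$ are bounded by a constant with probability tending to one. Moreover, the spectral distribution of $A_N$ converges in probability to a compactly supported law $\mu$, and $\mu\boxplus\nu=\rho$.
\end{lemma}

\begin{proof}
Given $A_N$ with $\spr A_N>t$, choose orthonormal eigenvectors $u,v$ for its extreme eigenvalues. The variable $u^*B_Nu-v^*B_Nv$ is symmetric, so $\spr(A_N+B_N)\geq\spr A_N$ with probability at least $1/2$. This proves (\ref{spread}). The same inequality for $B_N$, together with the convergence to $\nu$, bounds $\|B_N\|$, and hence $\|A_N\|$.

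Every subsequence thus has a further subsequence along which the spectral distribution of $A_N$ converges in law to a compactly supported measure $\mu$, possibly random. Voiculescu's theorem \cite{V91} says that if deterministic matrices $a_N,b_N$ have bounded norms and limiting spectral distributions, then the spectral distribution of $a_N+Ub_NU^*$ converges in probability to the free convolution of the limits. Applied conditionally on the spectra, it gives $\mu\boxplus\nu=\rho$ almost surely. So $R_\mu=R_\rho-R_\nu$, and $\mu$ is deterministic and independent of the subsequence.
\end{proof}

\begin{proof}{\bf of Theorem \ref{wishart} (i).}
Put $\varepsilon=e^{-KN}$. We suppose $N$ large, pass to subsequences when needed, and often omit the index $N$.

\medskip\noindent(1) Reduction to nonnegative summands of fixed ranks.
\\
By Lemma \ref{rank}, the independent variables $(c(A),r(A))$ and $(-c(B),p-r(B))$ coincide with probability at least $1-\varepsilon$. This probability is at most the largest atom of the first variable. So there is a value $(c_N,r)$ that each of them takes with probability at least $1-2\varepsilon$. By Lemma \ref{limits}, $(c_N)$ is bounded, and we may suppose that it converges. Replacing $A,B$ by $A-c_NI$, $B+c_NI$ only translates $\mu$ and $\nu$, so we assume that $c_N=0$.

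The variable $N\tr M$ has a gamma law, with $\E e^{N\tr M/2}=2^{Np}\leq2^{N^2}$. Hence
\begin{equation}\label{tail}
\E\big[e^{\tr M}\,;\,\tr M>2N\big]\leq e^{2N}(2/e)^{N^2}\leq\varepsilon.
\end{equation}
Consequently, with probability at least $1-6\varepsilon$, the matrix $A$ is nonnegative, of rank $r$, and of trace at most $2N$. The same is true of $B$, with rank $p-r$. Let $A',B'$ be obtained by conditioning $A,B$ on these events. They are independent and invariant, have the same limiting spectra as $A,B$, and satisfy $\dtv(A'+B',M)\leq13\varepsilon$.

\medskip\noindent(2) Factorization of a polynomial.
\\
Let $e_k(X)$ be the $k$-th elementary symmetric function of the eigenvalues of $X$, and put
\begin{equation}\label{Q}
Q_X(u)=\sum_{k=0}^N\frac{N^k(N-k)!}{N!}\,e_k(X)\,u^k=\frac{N^{N+1}}{N!}\int_0^\infty e^{-Nt}\det(tI+uX)\,\D t.
\end{equation}
The formula of Marcus, Spielman and Srivastava \cite{MSS22} for the expected characteristic polynomial of $a+UbU^*$ states that
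\[\E Q_{a+UbU^*}=Q_aQ_b\mod u^{N+1}.\]
Since $p<N$, there is no truncation in our situation. As $\E Q_{g_jg_j^*/N}(u)=1+u$, we get
\[\E Q_{A'+B'}=\E Q_{A'}\;\E Q_{B'},\qquad\E Q_M(u)=(1+u)^p.\]
For $X$ nonnegative, Maclaurin's inequality shows that the $k$-th coefficient of $Q_X$ lies between $0$ and $(\tr X)^k/k!$. The sum of the coefficients is thus at most $e^{\tr X}$. By (\ref{tail}) and $\tr(A'+B')\leq4N$, the moduli of the coefficients of
\begin{equation}\label{difference}
\E Q_{A'}(u)\,\E Q_{B'}(u)-(1+u)^p
\end{equation}
have sum at most $26\varepsilon e^{4N}+\varepsilon\leq e^{(5-K)N}$.

Write $\E Q_{A'}(u)=\prod_{j\leq r}(1+x_ju)$ and $\E Q_{B'}(u)=\prod_{r<j\leq p}(1+x_ju)$, with $x_j\in\mathbb{C}\setminus\{0\}$. Evaluating (\ref{difference}) at $u=-1/x_j$ gives
\[|x_j-1|^p\leq e^{(5-K)N}\max(1,|x_j|)^p.\]
Therefore $|x_j-1|\leq e^{5-K}(1+|x_j-1|)$, and so $|x_j-1|\leq e^{6-K}$.

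\medskip\noindent(3) Identification of the limits.
\\
We may suppose that $\frac1N\sum_{j\leq r}\delta_{x_j}\to\tau$ and $\frac1N\sum_{j>r}\delta_{x_j}\to\tau'$. For $0<u\leq1$,
\[\frac1N\log\E Q_{A'}(u)\longrightarrow J_\tau(u):=\int\log(1+ux)\,\D\tau(x),\]
and similarly for $B'$. The bound on (\ref{difference}) gives $J_\tau(u)+J_{\tau'}(u)=\lambda\log(1+u)$.

For $X$ nonnegative and $t>0$, restricting the integral in (\ref{Q}) to $[t,\infty)$ gives $Q_X(u)\geq\frac{N^N}{N!}e^{-Nt}\det(tI+uX)$. The spectral distribution of $A'$ converges to $\mu$, and $\log(t+ux)$ is bounded below on $[0,\infty)$. Hence
\[J_\tau(u)\geq1-t+\int\log(t+ux)\,\D\mu(x).\]
For small $u$, choose $t=1-uR_\mu(-u)$. Then $\int(t+ux)^{-1}\D\mu(x)=1$ by the definition of $R_\mu$. With this choice, the right side vanishes at $u=0$, and its derivative in $u$ is
\[\int\frac{x}{t+ux}\,\D\mu(x)=\frac{1-t}{u}=R_\mu(-u).\]
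Thus $J_\tau(u)\geq\int_0^uR_\mu(-v)\,\D v$, and in the same way $J_{\tau'}(u)\geq\int_0^uR_\nu(-v)\,\D v$. Since $\mu\boxplus\nu=\rho$, the two lower bounds also add up to $\lambda\log(1+u)$. So both inequalities are equalities. Differentiating, we get $R_\mu=R^\tau$ and $R_\nu=R^{\tau'}$.
\end{proof}

For the converse, we expand a quotient of Laplace transforms in Schur functions $s_\kappa$, and discard the terms with too many rows. We use the Cauchy identities and the Littlewood--Richardson rule (see \cite{M95}). The number of rows of a partition $\kappa$ is $\ell(\kappa)$, its conjugate is $\kappa'$, and $h_n$ denotes the complete symmetric function.

\medskip
\begin{proof}{\bf of Theorem \ref{wishart} (ii) and (iii).}
Choose $r=r_N$ and points $x_1,\dots,x_r$ of the prescribed interval such that $\frac1N\sum_j\delta_{x_j}\to\tau$. Put
\[q=p-r,\qquad b_j=\frac{1-x_j}{x_j}\geq0,\qquad B=\sum_{j=1}^rx_jg_jg_j^*.\]
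By the Marchenko--Pastur theorem \cite{MP67}, the spectral distribution of $B/N$ converges to the law $\nu$ with $R_\nu=R^\tau$. By Lemma \ref{limits}, it suffices to construct an invariant matrix $A$, independent of $B$, for which $\dtv(A+B,W_{N,p})$ has the required bound.

\medskip\noindent(1) Construction of $A$.
\\
For $\Theta$ positive definite, put $\Sigma=(I+\Theta)^{-1}$, and let $\sigma=(\sigma_1,\dots,\sigma_N)\in(0,1)^N$ be its eigenvalues. Write $\mathbf 1=(1,\dots,1)$. For $\ell(\kappa)\leq\min(n,N)$, let $\pi_{n,\kappa}$ be the invariant probability measure with density proportional to $s_\kappa(X)$ with respect to the law of $W_{N,n}$. Then
\begin{equation}\label{laplace}
\int e^{-\tr\Theta X}\,\D\pi_{n,\kappa}(X)=(\det\Sigma)^n\,\frac{s_\kappa(\sigma)}{s_\kappa(\mathbf 1)}.
\end{equation}
Indeed, multiplying the law of $W_{N,n}$ by $e^{-\tr\Theta X}$ gives $(\det\Sigma)^n$ times the law of $\Sigma^{1/2}W_{N,n}\Sigma^{1/2}$, and Schur's lemma gives $\E s_\kappa(\Sigma UXU^*)=s_\kappa(\sigma)s_\kappa(X)/s_\kappa(\mathbf 1)$.

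Consider the dual Cauchy identity and its truncation:
\[Z(\sigma)=\prod_{i,j}(1+b_j\sigma_i)=\sum_{\ell(\kappa)\leq N}s_{\kappa'}(b)s_\kappa(\sigma),\qquad Z_q(\sigma)=\sum_{\ell(\kappa)\leq\min(q,N)}s_{\kappa'}(b)s_\kappa(\sigma).\]
Since $(I+x_j\Theta)\Sigma=x_j(I+b_j\Sigma)$, the Laplace transform of $B$ is $(\det\Sigma)^rZ(\mathbf 1)/Z(\sigma)$. The coefficients $s_{\kappa'}(b)$ are nonnegative. So, by (\ref{laplace}), a finite mixture of the $\pi_{q,\kappa}$ has Laplace transform $(\det\Sigma)^qZ_q(\sigma)/Z_q(\mathbf 1)$. Let $A$ have this law. Then
\begin{equation}\label{sum}
\E e^{-\tr\Theta(A+B)}=(\det\Sigma)^p\,\frac{F(\sigma)}{F(\mathbf 1)},\qquad\text{where }F=Z_q/Z.
\end{equation}
In case (iii), we have $q\geq N$ for large $N$. Then $F=1$, and (iii) is proved.

\medskip\noindent(2) A norm that controls the total variation.
\\
In case (ii), we have $1\leq q,r<N$ for large $N$, and $b_j\leq2\delta\leq1/4$. For a series $f=\sum_{\ell(\kappa)\leq N}f_\kappa s_\kappa(\sigma)$, put
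\[\|f\|_*=\sum_\kappa|f_\kappa|\,s_\kappa(\mathbf 1).\]
The Littlewood--Richardson coefficients are nonnegative, so the series of finite norm form a Banach algebra. By the Cauchy identity, $1/Z=\sum_\kappa s_\kappa(-b)s_\kappa(\sigma)$ belongs to it and involves only partitions with at most $r$ rows. Hence $F$ involves only partitions with at most $q+r=p$ rows. By (\ref{laplace}) and (\ref{sum}), the law of $A+B$ is therefore
\[F(\mathbf 1)^{-1}\sum_\kappa F_\kappa\,s_\kappa(\mathbf 1)\,\pi_{p,\kappa}.\]
As $\pi_{p,\emptyset}$ is the law of $W_{N,p}$, we obtain, provided that $\|F-1\|_*\leq1/2$,
\begin{equation}\label{tv}
\dtv(A+B,W_{N,p})\leq\tfrac12\big\|F/F(\mathbf 1)-1\big\|_*\leq2\,\|F-1\|_*.
\end{equation}

\medskip\noindent(3) Estimate of $F-1$.
\\
Put $\varphi_+(z)=\prod_i(1-\sigma_iz)^{-1}$ and $\varphi_-(z)=\prod_j(1+b_j/z)$. By Gessel's identity \cite{G90}, $Z_q$ is the Toeplitz determinant of size $q$ with symbol $\varphi=\varphi_+\varphi_-$. The functions $\varphi_+$ and $\varphi_-$ are analytic and nonzero on $|z|\leq1$ and $|z|\geq1$ respectively, with $\varphi_+(0)=\varphi_-(\infty)=1$. For such symbols, the Borodin--Okounkov identity (\cite{BO00}, in the form of \cite{BW00}) states that this determinant is
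\[\exp\Big(\sum_{k\geq1}k(\log\varphi)_k(\log\varphi)_{-k}\Big)\det(I-L),\qquad L(i,j)=\sum_{k\geq1}u_{i+k}v_{j+k}\quad(i,j\geq q),\]
where $u_n=(\varphi_-/\varphi_+)_n$ and $v_n=(\varphi_+/\varphi_-)_{-n}$ are Fourier coefficients. Here the exponential equals $Z$, so $F=\det(I-L)$. Moreover,
\[u_n=\sum_{m\geq0}(-1)^{n+m}e_{n+m}(\sigma)e_m(b),\qquad v_n=\sum_{m\geq0}(-1)^{n+m}h_m(\sigma)h_{n+m}(b).\]
Since $u_n=0$ for $n>N$, the determinant reduces to the indices $q\leq i,j<N$.

We have $\|e_k\|_*=\binom Nk$, $\|h_m\|_*=\binom{N+m-1}{m}$, and $h_k(b)\leq2^r(4\delta)^k$. Consequently,
\[\|u_n\|_*\leq2^N2^r\leq4^N,\qquad\|v_n\|_*\leq2^r(4\delta)^n(1-4\delta)^{-N}\leq4^N(4\delta)^n.\]
Each entry of $L$ thus has norm at most $\theta=N\,16^N(4\delta)^q$. By the choice of $\delta$, $(4\delta)^q=e^{-(K+3+o(1))N}$, and $\log16<3$. Expanding the determinant in principal minors, we find for large $N$
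\[\|F-1\|_*\leq\sum_{m\geq1}(N\theta)^m\leq2N\theta=o(e^{-KN}).\]
With (\ref{tv}), this proves (ii).
\end{proof}

Part (i) of Theorem \ref{gue} combines the truncation used by Sapogov for the stability of Cram\'er's theorem (see \cite{LO77}) with a theorem of Guionnet and Ma\"{\i}da \cite{GM05}. We need the following case of the latter: if deterministic matrices $a_N$ have norm at most $C$ and spectral distributions converging to $\mu$, then, for $s>0$ smaller than a constant depending on $C$,
\begin{equation}\label{gm}
\frac1N\log\E e^{Ns(Ua_NU^*)_{11}}\longrightarrow\int_0^sR_\mu(v)\,\D v.
\end{equation}

\begin{proof}{\bf of Theorem \ref{gue} (i).}
Put $\varepsilon=e^{-KN}$. After a translation, $\mu$ and $\nu$ are centered. By (\ref{spread}), $\spr A_N$ and $\spr B_N$ are at most $5$ with probability tending to one. Hence $\|A_N\|,\|B_N\|\leq6$ with probability tending to one.

Let $X,Y$ be the $(1,1)$ entries of $A_N,B_N$, and let $\gamma$ be a centered Gaussian variable with variance $1/N$. Then $\dtv(X+Y,\gamma)\leq\varepsilon$. Since $2\sqrt K-6\geq\sqrt{2K}$, we have for large $N$
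\[\PP(|X|>2\sqrt K)\leq2\,\PP(|X+Y|>\sqrt{2K})\leq6\varepsilon,\]
and likewise for $Y$. Let $X',Y'$ be obtained by conditioning $X,Y$ to have modulus at most $2\sqrt K$. Then $\dtv(X'+Y',\gamma)\leq13\varepsilon$. For $|z|\leq\varrho:=\sqrt K/5$,
\[\big|\E e^{NzX'}\,\E e^{NzY'}-e^{Nz^2/2}\big|\leq26\varepsilon e^{4KN/5}+\E\big[e^{N\varrho|\gamma|}\,;\,|\gamma|>4\sqrt K\big]\leq28e^{-KN/5},\]
whereas $|e^{Nz^2/2}|\geq e^{-KN/50}$. So the functions
\[f_N(z)=\frac1N\log\E e^{NzX'},\qquad\tilde f_N(z)=\frac1N\log\E e^{NzY'},\]
normalized to vanish at zero, are analytic in this disk, and their sum tends uniformly to $z^2/2$.

For real $s$ in the disk, $\tilde f_N(s)\geq-6|s|-o(1)$. Therefore
\[\Re f_N(z)\leq f_N(\Re z)\leq\varrho^2/2+6\varrho+o(1)\leq3\varrho^2.\]
By Carath\'eodory's inequality, the $n$-th Taylor coefficient of $f_N$ has modulus at most $6\varrho^{2-n}$. Along a subsequence, $f_N\to f$ and $\tilde f_N\to\tilde f=z^2/2-f$ in the open disk, and the coefficients of $f$ satisfy the same bounds.

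Now restrict the expectation defining $f_N(s)$ to the event that $\|A_N\|\leq6$ and the spectral distribution of $A_N$ is within $o(1)$ of $\mu$. For a suitable $o(1)$, this event has probability tending to one, and $|X|\leq2\sqrt K$ on it. Conditioning on the spectrum and using (\ref{gm}), we get $f(s)\geq\int_0^sR_\mu$ for small $s>0$. Similarly, $\tilde f(s)\geq\int_0^sR_\nu$. The two lower bounds add up to $s^2/2$, so they are equalities. Hence $R_\mu=f'$ and $|k_n(\mu)|\leq6n\varrho^{2-n}$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{gue} (ii).}
Put $r=\lfloor KN\rfloor$, $t=7\sqrt K$, $T=4\sqrt K$, and $B_N=W_{N,r}/(Nt)$. The limiting spectral distribution of $B_N$ has $R$-transform $K/(t-z)$. By Lemma \ref{limits}, we only have to construct $A_N$.

\medskip\noindent(1) A signed solution.
\\
Let $\alpha$ be the signed measure on $\HH_N$ with Fourier transform
\[\int e^{{\rm i}\tr\Theta X}\,\D\alpha(X)=e^{-\tr\Theta^2/(2N)}\det\Big(I-\frac{{\rm i}\Theta}{Nt}\Big)^r.\]
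It has a real invariant Schwartz density and total mass one. Its convolution with the law of $B_N$ is the law of the GUE. Let $\Delta$ denote the Vandermonde determinant. By Fourier inversion, the Harish-Chandra--Itzykson--Zuber formula and Andr\'eief's identity (as in \cite{KR19}), the eigenvalue density of $\alpha$ is proportional to
\[\Delta(s)\det\big[\omega^{(k-1)}(s_j)\big]_{j,k=1}^N,\qquad\omega(s)=\Big(Nt+\frac{\D}{\D s}\Big)^re^{-Ns^2/2}.\]
Let $P_0,P_1,\dots$ be the Hermite polynomials for the weight $e^{-N(s-t)^2/2}$. By Rodrigues' formula, $(Nt+\D/\D s)^me^{-Ns^2/2}$ is a nonzero multiple of $P_m(s)e^{-Ns^2/2}$. After column operations, the eigenvalue density becomes
\begin{equation}\label{signed}
\mathrm{const}\cdot\Delta(s)\det\big[P_{r+k-1}(s_j)\big]_{j,k=1}^N\ \prod_je^{-Ns_j^2/2}.
\end{equation}

\medskip\noindent(2) The density (\ref{signed}) has constant sign on $[-T,T]^N$.
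\\
Put $n=r+N$. The convex hull $\mathcal I$ of the zeros of $P_n$ lies within distance $2\sqrt{n/N}\leq2\sqrt{K+1}$ of $t$, so it does not meet $[-T,T]$. Let $P$ be a nonzero real combination of $P_r,\dots,P_{n-1}$. We claim that $P$ changes sign at least $r$ times in $\mathcal I$.

Otherwise, there is a polynomial $Q$ of degree less than $r$, all of whose zeros are zeros of $P$, such that $PQ\geq0$ on $\mathcal I$. As $P$ and $Q$ are orthogonal, Gauss quadrature shows that $PQ$ vanishes at the $n$ zeros of $P_n$. Then so does $P$, which is impossible since $\deg P<n$.

Hence $P$ has at most $N-1$ zeros in $[-T,T]$. The determinant in (\ref{signed}) therefore does not vanish on the connected set $-T\leq s_1<\dots<s_N\leq T$. As (\ref{signed}) is symmetric, the assertion follows.

\medskip\noindent(3) The mass outside $[-T,T]^N$.
\\
Put $d=r+2N\leq2KN$, and let $P$ be any polynomial of degree at most $d$. Expand $P$ in Legendre polynomials on $[-\sqrt K,\sqrt K]$. The Legendre polynomial of degree $k$ has modulus at most $1$ on $[-1,1]$, and at most $(2|y|)^k$ at any other real point $y$. So, for $|y|\geq1$,
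\[|P(\sqrt Ky)|\leq\frac{(d+1)^2}{2\sqrt K}\,(2|y|)^d\,e^{KN/2}\int_{\mathbb{R}}|P(s)|e^{-Ns^2/2}\,\D s.\]
Since $\frac12+2\log(2y)-\frac{y^2}{2}\leq-\frac y2$ for $y\geq4$, it follows that
\[\int_{|s|>T}|P(s)|e^{-Ns^2/2}\,\D s\leq(d+1)^2e^{-2KN}\int_{\mathbb{R}}|P(s)|e^{-Ns^2/2}\,\D s.\]
We apply this to (\ref{signed}) in each variable, the others being fixed, and obtain
\[|\alpha|(\|X\|>T)\leq\eta\,|\alpha|(\HH_N),\qquad\eta=N(d+1)^2e^{-2KN}.\]
Take $N$ so large that $\eta\leq1/4$. As $\alpha$ has mass one, the sign in step (2) is positive. The mass $m$ of the negative part of $\alpha$ then satisfies $m\leq\eta(1+2m)$, so $m\leq2\eta$.

Let $A_N$ have the invariant law $\alpha^+/(1+m)$, which differs from $\alpha$ by a signed measure of norm $2m$. Convolution with a probability measure does not increase this norm. Hence $\dtv(A_N+B_N,M_N)\leq2\eta\leq e^{-KN}$ for large $N$.
\end{proof}

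Invariance cannot be removed from Corollary \ref{raikov} when $p\geq2$. Bartlett's decomposition writes $W_{N,p}$ as the independent sum of a copy of $W_{N-1,p-1}$, placed in the lower right corner, and a matrix of rank one that is not a Wishart matrix. The link between the integral (\ref{Q}) and the $R$-transform comes from the finite free probability of Marcus \cite{M21}. What makes it rigid here is that the product $Q_aQ_b$ is not truncated when the ranks add up to less than $N$.

Theorems \ref{wishart} and \ref{gue} are proved for complex matrices only. For a fixed $K$ they give necessary conditions and examples, and not a list of all the realized pairs. We also leave open whether a counterexample to the free Raikov theorem can be realized with error $0$ when $p_N\geq N$ and $p_N/N\to1$.

\end{document}
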